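\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cO}{\mathcal O}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumptions}[theorem]{Assumptions}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{remarks}[theorem]{Remarks}
\numberwithin{equation}{section}

\begin{document}

\title[Null controllability under nonlocal inputs]{Persistence of null controllability for parabolic equations subject to arbitrary scalar nonlocal inputs}
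\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{93B05, 49N10, 35R09; 44A35, 49N35}

\begin{abstract}
We study linear systems in Hilbert spaces whose input acts through a convolution with a scalar kernel $\mu$. The kernel is any nonzero locally finite measure on $[0,\infty)$, and the control operator may be unbounded. If the semigroup is analytic and the memoryless system is null controllable in every positive time, then every state can be steered to zero at any time larger than $\min\supp\mu$, and held there by a control that keeps acting. For a general null controllable system, the states that can be brought to rest through every kernel are exactly those whose free trajectory is eventually analytic. The main tool is a complement to Titchmarsh's theorem, which shows in particular that every kernel has a nonzero convolution multiple with arbitrarily short support.

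In the parabolic case we also solve in closed loop the linear quadratic problem with null final state, through a uniquely solvable Riccati system. This part requires a bounded control operator and a locally square integrable kernel which either comes with a local term or is analytic, with exponential growth, in half-strips away from the origin.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns evolution equations which feel the control through a memory, namely
\begin{equation}\label{e:system}
w'=Aw+B(\mu*u),\qquad (\mu*u)(t)=\int_{[0,t]}u(t-\sigma)\,\mu(d\sigma).
\end{equation}
Acquistapace and Bucci \cite{AB1} studied the case $\mu=\delta_0+k\,dt$, with $k\in L^2$ and $B$ bounded. As in \cite{Pan,AB0}, they made the history a component of the state. They then solved the unconstrained linear quadratic (LQ) problem in closed loop, by means of three coupled quadratic equations. The sequel \cite{AB2} covers parabolic equations with unbounded $B$. Once a target is prescribed, another question comes before the synthesis: can the memory of the input destroy the null controllability of $(A,B)$?

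The Dirac mass in \cite{AB1,AB2} hides the difficulty, since it makes $u\mapsto\mu*u$ invertible. An actuator that works by diffusion or by a distributed delay has no such local term, and one faces a Volterra equation of the first kind. Titchmarsh's theorem gives the density of its range, which is enough for approximate controllability only. Exact solvability for all distributions requires lower bounds on the transform of the kernel \cite{Ehr,SZ}. Solvability for Gevrey data is known for special kernels, such as those generated by the one-dimensional heat equation \cite{LMR,BZ}. The Laplace transform of a general kernel, however, may decay faster than any Gevrey rate, and may have infinitely many zeros with unbounded real parts.

When the memory affects the \emph{state}, null controllability is typically lost. For heat equations with memory and a fixed control region see \cite{GI,HP}, and see \cite{IP} for controllability to rest. Positive results with moving controls are found in \cite{CZZ,LZZ}.

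We prove that the memory of the \emph{input} behaves in the opposite way. For a parabolic system that is null controllable in every positive time, each nonzero scalar kernel is as good as a pure delay. We also show that analyticity in time is exactly what this insensitivity requires. To our knowledge, neither fact was known for general kernels. On the dual side, our result gives a stability estimate for sources $k(t)\xi(x)$ with any nonzero integrable $k$. Estimates such as those of \cite{ACT} assume $k(0)\ne0$, while \cite{KLY} obtains uniqueness without that assumption.

As for the methods, the central step is to solve $\mu*u=f$, for analytic $f$, after an arbitrarily short transient. It has three ingredients:
\begin{itemize}
\item a Lipschitz curve with finite logarithmic integral, to the right of which the zeros of the transform of the truncated kernel are sparse;
\item a distribution with short support that carries these zeros, and that can be inverted backwards in time;
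\item a Beurling--Malliavin multiplier, which permits Laplace inversion along the curve.
\end{itemize}
The Riccati system with a singular final condition is then obtained by the classical route of penalization and verification.

\subsection{The problem setup}
Controls are extended by zero to negative times.

\begin{assumptions}[\bf Basic assumptions]\label{a:basic}
$H$ and $U$ are separable complex Hilbert spaces.
\begin{itemize}
\item $A$ generates a strongly continuous semigroup $e^{tA}$ on $H$;
\item $B\in\cL(U,H_{-1})$, where $H_{-1}=[\cD(A^*)]'$;
\item $\mu$ is a nonzero, complex, locally finite measure on $[0,\infty)$. We set $\tau=\min\supp\mu$.
\end{itemize}
\end{assumptions}

For $w_0\in H$ and $u\in L^2_{\rm loc}([0,\infty);U)$, equation \eqref{e:system} has the mild solution
\[
w(t)=e^{tA}w_0+\int_0^te^{(t-r)A}B(\mu*u)(r)\,dr,
\]
which is continuous in $H_{-1}$.

\begin{problem}[\bf Steering to rest]
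Given $w_0\in H$ and $T>0$, find $u\in L^2_{\rm loc}([0,\infty);U)$ such that $w(t)=0$ for all $t\ge T$.
\end{problem}

The pair $(A,B)$ is \emph{null controllable in time} $T_0$ if, for $\mu=\delta_0$, each $w_0\in H$ admits $u\in L^2(0,T_0;U)$ with $w(T_0)=0$. The parabolic case is described by the hypothesis
\begin{equation}\label{e:P}\tag{P}
\text{$e^{tA}$ is analytic, and $(A,B)$ is null controllable in every time $T_0>0$.}
\end{equation}

A vector $x\in\bigcap_n\cD(A^n)$ is \emph{analytic} if $\|A^nx\|\le c^{n+1}n!$ for some $c$ and all $n$. The semigroup preserves this property. We set
\[
t_*(w_0)=\inf\{t\ge0:\ e^{tA}w_0\text{ is an analytic vector}\}\in[0,\infty].
\]
Thus $t_*(w_0)<\infty$ if and only if the free trajectory is real analytic for large times.

Let $S_\delta=\{t\in\C:\re t>-\delta,\ |\im t|<\delta\}$. Given a Hilbert space $E$, let $\cO_{\delta,\omega}(E)$ be the space of holomorphic $f\colon S_\delta\to E$ with finite norm $\sup e^{-\omega\re t}\|f(t)\|$. Let $C^\infty_+(E)$ be the Fr\'echet space of smooth functions $\R\to E$ that vanish on $(-\infty,0]$.

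The optimal synthesis is carried out in a narrower setting.

\begin{assumptions}[\bf Assumptions for the synthesis]\label{a:synth}
Hypothesis \eqref{e:P} holds, $B\in\cL(U,H)$ and $C\in\cL(H)$. The kernel is $\mu=a\delta_0+k\,dt$ with $a\in\C$ and $k\in L^2_{\rm loc}[0,\infty)$, and one of the following holds:
\begin{itemize}
\item $a\neq0$;
\item for every $r>0$, the function $k(r+\cdot)$ extends to an element of some $\cO_{\delta,\omega}(\C)$.
\end{itemize}
\end{assumptions}

The first alternative contains the kernels of \cite{AB1}. The second allows purely nonlocal inputs, such as $k(t)=t^{\alpha-1}$ with $\alpha>1/2$, or $k(t)=t^{-3/2}e^{-1/t}$.

Fix $T>0$. A \emph{state} at time $s\in[0,T)$ is a pair $X_0=(w_0,\eta)$. Here $w_0\in H$, and the history $\eta$ is the sum of a function in $L^2(0,s;U)$ and finitely many impulses $\xi\delta_p$, with $\xi\in U$ and $p\in[0,s]$. We write $Y_s$ for the space of states, and $|\eta|$ for the total variation of $\eta$. Apart from the impulses, this is the state space of \cite{AB1}. A control $u\in L^2(s,T;U)$ produces the full input $\theta=\eta+u\,dp$ and the trajectory $X(t)=(w(t),\theta|_{[0,t]})$, where
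\begin{equation}\label{e:system-s}
w'=Aw+B\Big[au(t)+\int_{[0,t]}k(t-p)\,\theta(dp)\Big],\qquad w(s)=w_0 .
\end{equation}

\begin{problem}[\bf The LQ problem with null final state]\label{p:LQ}
Given $X_0\in Y_s$, minimize
\[
J_s(u)=\int_s^T\big(\|Cw(t)\|^2+\|u(t)\|^2\big)\,dt
\]
over all $u\in L^2(s,T;U)$ such that $w(T)=0$.
\end{problem}

To operators $P_0(t)\in\cL(H)$, $P_1(t,p)\in\cL(U,H)$ and $P_2(t,p,q)\in\cL(U)$, defined for $0\le p,q\le t<T$, we associate the form
\[
\begin{split}
V_t(x,\eta)={}&(P_0(t)x,x)+2\re\int\big(P_1(t,p)\eta(dp),x\big)\\
&+\iint\big(P_2(t,p,q)\eta(dp),\eta(dq)\big)
\end{split}
\]
on $Y_t$, and the gains
\[
G_0(t)=\bar aB^*P_0(t)+P_1(t,t)^*,\qquad G_1(t,p)=\bar aB^*P_1(t,p)+P_2(t,p,t).
\]
The Riccati system, which for $a=1$ is that of \cite{AB1}, reads
\begin{equation}\label{e:DRE}
\begin{cases}
\frac{d}{dt}(P_0(t)x,y)+(P_0(t)x,Ay)+(Ax,P_0(t)y)+(Cx,Cy)\\
\qquad=(G_0(t)x,G_0(t)y),\\[1mm]
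\partial_t(P_1(t,p)\xi,y)+(P_1(t,p)\xi,Ay)+(k(t-p)B\xi,P_0(t)y)\\
\qquad=(G_1(t,p)\xi,G_0(t)y),\\[1mm]
\partial_t(P_2(t,p,q)\xi,\zeta)+(P_1(t,p)\xi,k(t-q)B\zeta)+(k(t-p)B\xi,P_1(t,q)\zeta)\\
\qquad=(G_1(t,p)\xi,G_1(t,q)\zeta),
\end{cases}
\end{equation}
for $x,y\in\cD(A)$ and $\xi,\zeta\in U$. A \emph{solution} is a strongly Borel measurable triplet such that:
\begin{itemize}
\item it is bounded on $\{t\le T_1\}$ for each $T_1<T$;
\item $P_0(t)^*=P_0(t)$, $P_2(t,p,q)^*=P_2(t,q,p)$ and $V_t\ge0$;
\item the equations hold for all $p,q$, in integrated form with respect to $t$.
\end{itemize}
The constraint enters through a singular final condition: along every trajectory of \eqref{e:system-s},
\begin{equation}\label{e:final}
\lim_{t\uparrow T}V_t(X(t))=\begin{cases}0&\text{if }w(T)=0,\\ +\infty&\text{otherwise.}\end{cases}
\end{equation}

\subsection{Main results}
We collect the results in one theorem.

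\begin{theorem}\label{t:main}
Under Assumptions~\ref{a:basic}, the following statements hold.
\begin{enumerate}
\item[\bf S1.] {\bf (Inversion)} Let $\varepsilon,\delta>0$, $\omega\in\R$, and let $E$ be a Hilbert space. There is a continuous linear map $f\mapsto u$ from $\cO_{\delta,\omega}(E)$ to $C_+^\infty(E)$ such that
\[
\mu*u=f\quad\text{on }[\tau+\varepsilon,\infty).
\]
In particular, there is $g\in C^\infty_+(\C)$ such that $\mu*g$ is supported in $[\tau,\tau+\varepsilon]$ and has integral one.

\smallskip
\item[\bf S2.] If $(A,B)$ is null controllable in time $T_0$, then $w_0\in H$ can be steered to rest, by a control in $C_+^\infty(U)$, at every time
\[
T>\max\{\tau,t_*(w_0)\}+T_0 .
\]

\smallskip
\item[\bf S3.] For each $w_0\in H$ there is a probability density $k\in C^\infty(\R)$, with support $[0,1]$, such that for $\mu=k\,dt$ the state $w_0$ cannot be steered to rest at any time $T<t_*(w_0)$.

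Hence, if $(A,B)$ is null controllable in some time, $w_0$ can be steered to rest in finite time through every nonzero kernel if and only if $t_*(w_0)<\infty$.

\smallskip
\item[\bf S4.] {\bf (The parabolic case)} Assume \eqref{e:P}. A state $w_0\ne0$ can be steered to rest at time $T$ if and only if $T>\tau$. For such $T$ the control is given by a continuous linear map $H\to C^\infty_+(U)$. Moreover, for each $t_0>0$ there is $c$ such that
\begin{equation}\label{e:obs}
\|e^{t_0A^*}\xi\|_H\le c\,\big\|\bar\mu*(B^*e^{\cdot A^*}\xi)\big\|_{L^2(0,T;U)},\qquad\xi\in\cD(A^*).
\end{equation}
\end{enumerate}
If Assumptions~\ref{a:synth} hold as well, then:
\begin{enumerate}
\item[\bf S5.] System \eqref{e:DRE} has a solution that satisfies \eqref{e:final}.

\smallskip
\item[\bf S6.] {\bf (Uniqueness and synthesis)} This solution is unique. For all $s\in[0,T)$ and $X_0\in Y_s$, Problem~\ref{p:LQ} has a unique minimizer, and the optimal cost is $V_s(X_0)$. The minimizer is the unique solution in $L^2_{\rm loc}([s,T);U)$ of the closed-loop equation
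\begin{equation}\label{e:feedback}
u(t)=-G_0(t)w(t)-\int_{[0,t]}G_1(t,p)\,\theta(dp).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remarks}
(i) Hypothesis \eqref{e:P} holds for the Dirichlet heat equation on a smooth bounded connected domain, controlled on any nonempty open subset of the domain or of its boundary \cite{LR,FI}. Thus S4 applies in every dimension. In the distributed case, \eqref{e:obs} bounds $e^{t_0\Delta}\xi$ by a local observation of the solution of $z_t=\Delta z+k(t)\xi(x)$, $z(0)=0$, for any nonzero $k\in L^1(0,T)$.

(ii) For a group, $t_*(w_0)$ is $0$ or $\infty$. For the wave equation under the geometric control condition \cite{BLR}, the data that can be brought to rest through every kernel are therefore exactly the analytic vectors.

(iii) The control in S2 and S4 keeps acting after time $T$, in order to cancel its own memory. This is unavoidable in general. If $B$ is injective, rest forces $\mu*u$ to have bounded support. For $\mu=t^{-1/2}dt$ a nonzero $u$ cannot then have bounded support, because $\lambda^{-1/2}$ is not a quotient of entire functions. We claim no bound on the growth of $u$ at infinity, and all constants depend on $\mu$.

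(iv) In the language of the operational calculus (see e.g.\ \cite{Boe}), S1 implies that every Mikusi\'nski operator has a denominator with compact support.
\end{remarks}

\subsection{An overview}
Section~\ref{s:zeros} separates the zeros of the kernel and constructs the auxiliary distribution. Statement S1 is proved in Section~\ref{s:S1}, and S2--S4 in Section~\ref{s:control}. Sections~\ref{s:exist} and~\ref{s:unique} deal with the Riccati system. The construction of the curve is in the Appendix.

\section{The zeros of the kernel. Towards an inversion formula}\label{s:zeros}

In this section and the next we write $\lambda=x+iy$, $\C_+=\{x>0\}$, $\hat f(\lambda)=\int e^{-\lambda t}f(t)\,dt$ and $F^\#(\lambda)=\overline{F(-\bar\lambda)}$. The letter $c$ denotes constants that may change. We use the Paley--Wiener--Schwartz theorem \cite[Theorem~7.3.1]{Hor}, the canonical factorization of bounded analytic functions \cite[Chapter~II]{Gar}, and the following two results.

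\smallskip\noindent
\emph{Titchmarsh--Lions theorem} \cite[Theorem~4.3.3]{Hor}. For nonzero distributions on $\R$ with supports bounded on the left, $\min\supp(f*g)=\min\supp f+\min\supp g$. (This form follows from the compactly supported one by truncation.)

\smallskip\noindent
\emph{Beurling--Malliavin theorem} \cite{BM}, \cite[Theorem~BM1]{MNH}. Let $W\ge0$ be Lipschitz on $\R$, with $\int W(y)(1+y^2)^{-1}dy<\infty$. For each $\gamma>0$ there is a nonzero $\rho\in L^2(\R)$, supported in $[0,\gamma]$, with $|\hat\rho(iy)|\le e^{-W(y)}$.

\smallskip
The first lemma provides the curve and the weight. It is proved in the Appendix.

\begin{lemma}\label{l:curve}
Let $\gamma>0$, and let $\nu\ge0$ be a Borel measure on $\overline{\C_+}$ with $\int(1+|z|^2)^{-1}d\nu<\infty$. There are a $1$-Lipschitz function $\Omega\ge1$ and a $\gamma$-Lipschitz function $W\ge0$ on $\R$ such that
\begin{equation}\label{e:curve}
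\int\frac{d\nu(z)}{\Omega(y)^2+|z-iy|^2}\le\gamma\qquad(y\in\R),
\end{equation}
and
\begin{equation}\label{e:weight}
\int_\R\frac{W(y)}{1+y^2}\,dy<\infty,\qquad
\sup_{y}\,(1+|y|)^Le^{L\Omega(y)-W(y)/2}<\infty\quad\text{for all }L>0.
\end{equation}
\end{lemma}

The second lemma completes a sparse set of zeros by adding zeros on the imaginary axis. The device of matching a monotone phase up to a bounded error comes from the theory of model spaces and Toeplitz kernels \cite{HM,MP}.

\begin{lemma}\label{l:phi}
Let $\Theta$ be a Blaschke product in $\C_+$, possibly constant, whose zeros have no finite accumulation point. Suppose that, counting multiplicities,
\begin{equation}\label{e:sparse}
\sum_{\Theta(z)=0}\frac{2\re z}{|z-iy|^2}\le\gamma\qquad(y\in\R).
\end{equation}
Then there is a distribution $\phi$, supported in $[0,2\gamma]$, whose transform $F=\hat\phi$ satisfies
\begin{equation}\label{e:F}
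|F(\lambda)|\le c(1+|\lambda|^2)\quad(x\ge0),\qquad
|F(\lambda)|^{-1}\le c(1+|\lambda|^2)\quad(x\le-1).
\end{equation}
Moreover, $F/\Theta$ is holomorphic in $\C_+$ and is $O(|\lambda|^2)$ for $x\ge1$.
\end{lemma}

\begin{proof}
The function $\Lambda=e^{-2\gamma\lambda}/\Theta$ is meromorphic in $\C$, holomorphic near $\{x\le0\}$, and $\Lambda\Lambda^\#=1$. Write $\Lambda(iy)=e^{-i\vartheta(y)}$. Then $\vartheta'$ equals $2\gamma$ minus the sum in \eqref{e:sparse}, so $\vartheta'\ge\gamma$. By the Cauchy--Riemann equations, $|\Lambda|<1$ in a small right half-disc around each point of the axis.

Off a discrete set, $\operatorname{Arg}(1+\Lambda(iy))$ is continuous with values in $(-\pi/2,\pi/2)$. Let $\log M$ be a holomorphic function in $\C_+$ whose imaginary part is the Poisson integral of this function. Both $M$ and $1/M$ have positive real part. Hence, by the Herglotz representation,
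\begin{equation}\label{e:herglotz}
|M(\lambda)|^{\pm1}\le c\,(1+|\lambda|^2)/x\qquad(x>0).
\end{equation}

In each of the half-discs above, put $\ell=\log M-\operatorname{Log}(1+\Lambda)$. Its imaginary part is bounded, and vanishes on the diameter except at finitely many points. By reflection, and since isolated singularities of bounded harmonic functions are removable, $\ell$ extends to the disc with $\ell^\#=\ell$. There we have $M=(1+\Lambda)e^\ell=\Lambda M^\#$. This identity extends $M$ to an entire function.

Set $F=e^{-2\gamma\lambda}M^\#=\Theta M$. The lower bound on $F$ and the assertion about $F/\Theta$ follow from \eqref{e:herglotz}. So does the estimate
\[
|F(\lambda)|\le c\,|x|^{-1}(1+|\lambda|^2)\,e^{2\gamma\max\{0,-x\}} .
\]
The sub-mean value inequality for $|F|^{1/2}$ on unit discs removes the factor $|x|^{-1}$. The Paley--Wiener--Schwartz theorem now gives $\phi$.
\end{proof}

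We combine the two lemmas so that $F$ can be divided by every power of the transform of the kernel.

\begin{proposition}\label{p:key}
Let $\mu_0$ be a measure on $[0,1]$, with total variation at most one and $0\in\supp\mu_0$. Put $K=\hat\mu_0$, and let $\gamma>0$. There exist
\begin{itemize}
\item a $1$-Lipschitz $\Omega\ge1$ and a $\gamma$-Lipschitz $W\ge0$ that satisfy \eqref{e:weight},
\item a distribution $\phi$, supported in $[0,2\gamma]$, such that $F=\hat\phi$ satisfies \eqref{e:F},
\end{itemize}
with the following property. For every $n\ge1$ there is $c_n\ge1$ such that $F/K^n$ is holomorphic near $D_n=\{x\ge c_n+2\Omega(y)\}$, and
\begin{equation}\label{e:quotient}
|F(\lambda)/K(\lambda)^n|\le c_n(1+y^2)e^{c_nx}\qquad(\lambda\in D_n).
\end{equation}
\end{proposition}

\begin{proof}
{\bf 1.} The function $K$ is entire and $|K|\le1$ in $\C_+$. Since $K$ is analytic across the axis, its singular inner factor can only be an exponential $e^{-b\lambda}$. We have $b=0$, because otherwise $\mu_0$ would be supported in $[b,\infty)$. Let $Z$ be the sequence of zeros of $K$ in $\C_+$. Then
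\[
\log\frac1{|K(\lambda)|}=\frac x\pi\int_\R\frac{\log(1/|K(ir)|)}{|\lambda-ir|^2}\,dr+\sum_{z\in Z}\log\Big|\frac{\lambda+\bar z}{\lambda-z}\Big| .
\]
Let $\nu$ be the measure $\pi^{-1}\log(1/|K(ir)|)\,dr$ on the imaginary axis, plus a mass $2\re z$ at each $z\in Z$. The logarithmic integral and the Blaschke sum converge, so $\int(1+|z|^2)^{-1}d\nu<\infty$.

Choose a Borel function $m$ with values in $\{1,2,\dots\}$, such that $m(z)\to\infty$ as $|z|\to\infty$ and $\int m(z)(1+|z|^2)^{-1}d\nu<\infty$. Let $\Omega$ and $W$ be given by Lemma~\ref{l:curve} for the measure $3m\nu$.

\smallskip\noindent
{\bf 2.} Let $Z'=\{z\in Z:\re z\ge\Omega(\im z)\}$, and let $\Theta_0$ be the Blaschke product of $Z'$. Let $\Theta$ be the Blaschke product in which the multiplicity of each $z\in Z'$ is multiplied by $m(z)$. For $z\in Z'$ and $y\in\R$,
\[
\Omega(y)\le\re z+|y-\im z|\le\sqrt2\,|z-iy| .
\]
Thus $\Omega(y)^2+|z-iy|^2\le3|z-iy|^2$, and \eqref{e:curve} implies \eqref{e:sparse}. Lemma~\ref{l:phi} provides $\phi$ and $F$.

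\smallskip\noindent
{\bf 3.} Let $x\ge2\Omega(y)$ and $0\le\re z<\Omega(\im z)$. Then $x-\re z\ge x/2-|y-\im z|$, so that $x\le3|\lambda-z|$. Consequently $\Omega(y)^2+|z-iy|^2\le20|\lambda-z|^2$. We also have
\[
\log\Big|\frac{\lambda+\bar z}{\lambda-z}\Big|=\frac12\log\Big(1+\frac{4x\re z}{|\lambda-z|^2}\Big)\le\frac{2x\re z}{|\lambda-z|^2}.
\]
Therefore $\Theta_0/K$ is holomorphic near $\{x\ge2\Omega(y)\}$, and on that set
\[
\log\Big|\frac{\Theta_0(\lambda)}{K(\lambda)}\Big|\le x\int_{\{\re z<\Omega(\im z)\}}\frac{d\nu(z)}{|\lambda-z|^2}\le20\gamma x .
\]
Finally, $m(z)\ge n$ for all but finitely many $z\in Z'$. So $\Theta/\Theta_0^n$ is a Blaschke product divided by a finite one, and it is holomorphic and bounded for large $x$. The identity
\[
\frac F{K^n}=\frac F\Theta\cdot\frac\Theta{\Theta_0^n}\cdot\Big(\frac{\Theta_0}K\Big)^n
\]
gives \eqref{e:quotient}.
\end{proof}

\section{Proof of statement S1: inversion after a short transient}\label{s:S1}

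By translating $\mu$ and $f$ we may assume $\tau=0$. Multiplying $\mu$, $f$ and $u$ by $e^{-(\omega+2)t}$, we may assume $\omega=-2$. Write $\mu=\mu_0+\mu_1$ with $\mu_0=\mu|_{[0,1]}$. After multiplication by a constant, $\mu_0$ has total variation at most one. We apply Proposition~\ref{p:key} with
\[
\gamma=\min\{\varepsilon/3,\ \delta/12\}.
\]
Let $\|f(t)\|\le e^{-2\re t}$ on $S_\delta$. The construction below is linear in $f$, and its constants do not depend on $f$.

\smallskip\noindent
{\bf 1.} \emph{Inverting $\phi$ backwards in time.} By \eqref{e:F}, the function $Q=\lambda^{-4}/F$ is holomorphic and $O(|\lambda|^{-2})$ on $\{x\le-1\}$. Hence $Q=\hat b$ for $x<-1$, where $b$ is continuous, vanishes for $t>0$, and satisfies $|b(t)|\le ce^{-t}$. Set
\[
h(t)=\int_{-\infty}^0b(r)f^{(4)}(t-r)\,dr,\qquad t\in S_{\delta/2}.
\]
By Cauchy's estimates, $h$ is holomorphic and $\|h(t)\|\le ce^{-2\re t}$. Moreover,
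\begin{equation}\label{e:phih}
\phi*h=f\quad\text{on }[2\gamma,\infty).
\end{equation}
To see this, let $\tilde f$ be smooth on $\R$, equal to $f$ on $[-\delta/2,\infty)$ and zero on $(-\infty,-\delta]$. Taking transforms on the line $x=-3/2$ gives $\phi*b*\tilde f^{(4)}=\tilde f$. Since $b*\tilde f^{(4)}=h$ on $(-\delta/2,\infty)$, we obtain \eqref{e:phih}.

\smallskip\noindent
{\bf 2.} \emph{The cut-off.} The Beurling--Malliavin theorem gives $\rho\neq0$, supported in $[0,\gamma]$, with $|\hat\rho(iy)|\le ce^{-W(y)}$. Dividing $\hat\rho$ by a power of $\lambda$ and by a constant, we may assume $\int\rho=1$. By \eqref{e:weight}, $\rho$ is smooth.

We apply the Poisson inequality to $\hat\rho$ in the right half-plane, and to $e^{\gamma\lambda}\hat\rho$ in the left one. Seen from $\zeta$, the boundary interval with centre $\im\zeta$ and radius $|\re\zeta|$ has harmonic measure $1/2$. Since $W$ is nonnegative and $\gamma$-Lipschitz,
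\[
\log|\hat\rho(\zeta)|\le c+\gamma|\re\zeta|-\tfrac12\big(W(\im\zeta)-\gamma|\re\zeta|\big).
\]
It follows that $|\hat\rho(\zeta)|\le c\,e^{2\gamma|\zeta-iy|-W(y)/2}$ for all $\zeta\in\C$ and $y\in\R$. Cauchy's estimate on the circle of radius $j/(2\gamma)$ around $\lambda$ gives
\begin{equation}\label{e:rho}
|\hat\rho^{(j)}(\lambda)|\le c\,(2e\gamma)^je^{2\gamma x-W(y)/2}\qquad(x\ge0,\ j\ge0).
\end{equation}

Put $\chi(t)=\int_{-\infty}^t\rho$, so that $\chi h\in C^\infty_+(E)$. For $x\ge0$, Fubini's theorem gives
\[
\widehat{\chi h}(\lambda)=\int_0^\gamma\rho(t)e^{-\lambda t}h_\lambda(t)\,dt,\qquad
h_\lambda(t)=\int_0^\infty e^{-\lambda r}h(t+r)\,dr .
\]
The functions $h_\lambda$ are holomorphic and uniformly bounded on $\{|t|<\delta/2\}$. Their Taylor coefficients are thus bounded by $c(2/\delta)^j$. Integrating the Taylor series term by term, and using \eqref{e:rho} with $4e\gamma/\delta<1$, we find
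\begin{equation}\label{e:chih}
\|\widehat{\chi h}(\lambda)\|\le c\,e^{2\gamma x-W(y)/2}\qquad(x\ge0).
\end{equation}
Define $v=\phi*(\chi h)\in C_+^\infty(E)$. By \eqref{e:phih}, $v=f$ on $[3\gamma,\infty)\supset[\varepsilon,\infty)$. It remains to solve $\mu*u=v$.

\smallskip\noindent
{\bf 3.} \emph{Dividing by the powers of $\mu_0$.} For $n\ge1$ and $t\in\R$, set
\[
g_n(t)=\frac1{2\pi i}\int_{\partial D_n}e^{\lambda t}\,\frac{F(\lambda)}{K(\lambda)^n}\,\widehat{\chi h}(\lambda)\,d\lambda ,
\]
with $\partial D_n$ oriented upwards. By \eqref{e:quotient} and \eqref{e:chih}, the integrand is bounded on $D_n$ by
\[
c\,c_n(1+y^2)\,e^{(t+c_n+2\gamma)x-W(y)/2}.
\]
On the contour we have $x=c_n+2\Omega(y)$. By \eqref{e:weight}, the integral and all its $t$-derivatives therefore converge locally uniformly. The same bounds allow us to translate the contour to the right by any amount. Letting this amount tend to infinity shows that $g_n(t)=0$ for $t<-c_n-2\gamma$.

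Convolution with $\mu_0^{*n}$ multiplies the integrand by $K^n$. After this, \eqref{e:F}, \eqref{e:chih} and \eqref{e:weight} allow us to move the contour to the line $x=1$. Hence $\mu_0^{*n}*g_n=v$. The Titchmarsh--Lions theorem, applied to scalar components, now shows that $g_n\in C_+^\infty(E)$. It also shows that $\mu_0*g_{n+1}=g_n$ for $n\ge0$, where $g_0=v$.

\smallskip\noindent
{\bf 4.} \emph{The tail of the kernel.} The measure $\mu_1^{*n}$ is supported in $[n,\infty)$, so the sum
\[
u=\sum_{n\ge0}(-\mu_1)^{*n}*g_{n+1}
\]
is locally finite. It defines an element of $C^\infty_+(E)$, each of whose seminorms is bounded independently of $f$. The series for $(\mu_0+\mu_1)*u$ telescopes to $g_0=v$. This proves the first assertion of S1. For the second, return to the original kernel and take $f\equiv1$ and $g=u'$.\qed

\section{Proof of statements S2, S3 and S4: steering to rest}\label{s:control}

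\subsection{Proof of statement S2}
Suppose first that $\tau=0$ and that $w_0$ is an analytic vector. Given $\varepsilon>0$, we steer $w_0$ to rest at time $T_0+\varepsilon$.

\smallskip\noindent
{\bf 1.} We first solve the problem with the identity in place of $B$. The series $\sum_n(\zeta-t)^ne^{tA}A^nw_0/n!$, for $t\ge0$, converge in $\cD(A)$ on discs of a fixed radius. They extend $f(t)=e^{tA}w_0$ to an element of some $\cO_{\delta,\omega}(\cD(A))$. By S1 there is $g\in C^\infty_+(\cD(A))$ with $\mu*g=f$ on $[\varepsilon,\infty)$.

The function $z=f-\mu*g$ satisfies $z(0)=w_0$, vanishes for $t\ge\varepsilon$, and solves
\[
z'=Az+\varphi,\qquad\varphi=\mu*(Ag-g')\in C_+^\infty(H).
\]
Thus $\varphi$ is supported in $[0,\varepsilon]$, and
\begin{equation}\label{e:fictitious}
e^{tA}w_0+\int_0^\varepsilon e^{(t-r)A}\varphi(r)\,dr=0\qquad(t\ge\varepsilon).
\end{equation}

\smallskip\noindent
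{\bf 2.} We now replace $\varphi$ by a superposition of memoryless null controls. Let $Nx\in L^2(0,T_0;U)$ be the null control of least norm for $x\in H$, extended by zero. The map $N$ is linear, and it is bounded by the closed graph theorem. For $\psi\in C^\infty_+(H)$ put
\[
\cN\psi=\int_0^\infty\big(N\psi(r)\big)(\cdot-r)\,dr ,
\]
a Bochner integral in $L^2$ of each bounded interval. The operator $\cN$ commutes with delays, with differentiation and with convolution by $\mu$. In particular it maps $C_+^\infty(H)$ continuously into $C^\infty_+(U)$.

Take $u=-\cN(Ag-g')$, so that $\mu*u=-\cN\varphi$. For $t\ge r+T_0$, the definition of $N$ gives
\[
\int_r^te^{(t-p)A}B\big(N\varphi(r)\big)(p-r)\,dp=-e^{(t-r)A}\varphi(r).
\]
Integrating over $r\in[0,\varepsilon]$, we see that for $t\ge T_0+\varepsilon$ the state $w(t)$ equals the left-hand side of \eqref{e:fictitious}. Hence it vanishes.

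\smallskip\noindent
{\bf 3.} In the general case choose $t_1$ with $\max\{\tau,t_*(w_0)\}<t_1<T-T_0$. Apply Steps 1 and 2 to the analytic vector $e^{t_1A}w_0$ and the kernel $\delta_{-\tau}*\mu$, with $\varepsilon=T-T_0-t_1$. Delaying the resulting control by $t_1-\tau$ proves S2.\qed

\subsection{Proof of statement S3}
The argument adapts Bang's observation \cite{Bang} that a function which belongs to all non-quasianalytic classes is analytic. We regard $A$ as a generator on $H_{-1}$, and put $\|A^nx\|_{-1}=\infty$ if $x$ is not in the domain of its $n$-th power.

We may assume $t_*(w_0)>0$. Take positive times $T_j$ strictly increasing to $t_*(w_0)$, and let $x_j=e^{T_jA}w_0$. None of these vectors is analytic. The norm of $H$ is equivalent to the graph norm of $A$ in $H_{-1}$. So, for all $j$ and $c$, we have $\|A^nx_j\|_{-1}\ge(cn)^n$ for infinitely many $n$.

Let $(j_l)_{l\ge1}$ take each positive integer value infinitely often. Choose increasing integers $n_l\ge1$ with
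\begin{equation}\label{e:large}
\|A^{n_l}x_{j_l}\|_{-1}\ge(4^ln_l)^{n_l}.
\end{equation}
Let $k$ be the infinite convolution which contains, for each $l$, $n_l$ copies of the uniform density on $[0,2^{-l}/n_l]$. It is a smooth probability density with support $[0,1]$; cf.\ \cite[Theorem~1.3.5]{Hor}. Differentiating each factor of the $l$-th group once gives
\begin{equation}\label{e:small}
\|k^{(n_l)}\|_{L^1}\le(2^{l+1}n_l)^{n_l}.
\end{equation}

Suppose that $u$ steers $w_0$ to rest at a time $T<t_*(w_0)$, and fix $j$ with $T_j>T$. The function $B(k*u)$ belongs to $C_+^\infty(H_{-1})$. It vanishes for $t\ge T$, because $w$ does. Repeated integration by parts in the identity $w(T_j)=0$ yields
\[
A^nx_j=-\int_0^{T_j}e^{(T_j-t)A}B(k^{(n)}*u)(t)\,dt .
\]
Thus $\|A^nx_j\|_{-1}\le c\|k^{(n)}\|_{L^1}$, with $c$ independent of $n$. This contradicts \eqref{e:large} and \eqref{e:small} for large $l$ with $j_l=j$. The second assertion of S3 follows from the first and from S2.\qed

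\subsection{Proof of statement S4}
If $T\le\tau$, then $w(T)=e^{TA}w_0\neq0$, because an analytic semigroup is injective.

If $T>\tau$, choose $T_0>0$ and $t_1$ with $\tau<t_1<T-T_0$. By analyticity, $w_0\mapsto e^{(t_1+\cdot)A}w_0$ is bounded from $H$ into a fixed space $\cO_{\delta,\omega}(\cD(A))$. The control constructed in the proof of S2 therefore depends linearly and continuously on $w_0$.

It suffices to prove \eqref{e:obs} for $t_0\le T-\tau$. Given $x\in H$, steer $-x$ to rest at time $t_0$ through the kernel $\delta_{-\tau}*\mu$, and delay the control by $T-\tau-t_0$. We obtain $u$ with $\|u\|_{L^2(0,T;U)}\le c\|x\|$ and
\[
\int_0^Te^{(T-t)A}B(\mu*u)(t)\,dt=e^{t_0A}x .
\]
Pairing with $\xi\in\cD(A^*)$ gives
\[
(x,e^{t_0A^*}\xi)=\int_0^T\big(u(T-t),[\bar\mu*(B^*e^{\cdot A^*}\xi)](t)\big)\,dt ,
\]
and \eqref{e:obs} follows.\qed

\section{Proof of statement S5: existence for the Riccati system}\label{s:exist}

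Assumptions~\ref{a:synth} are in force from now on. We first show that every history can be compensated.

\begin{lemma}\label{l:feasible}
For each $T_1<T$ there is $c$ with the following property. For all $s\le T_1$ and $(w_0,\eta)\in Y_s$, some control gives $w(T)=0$ and $J_s(u)\le c(\|w_0\|+|\eta|)^2$.
\end{lemma}

\begin{proof}
Both alternatives in Assumptions~\ref{a:synth} imply $\tau=0$. Put $d=(T-T_1)/3$. The history acts through $f(t)=\int k(t-p)\,\eta(dp)$, and $\|f\|_{L^2(s,T;U)}\le c|\eta|$. We claim that there is $u_1$, vanishing before $s$, with
\[
\mu*u_1=-f\ \text{ on }[s+2d,T],\qquad\|u_1\|_{L^2(s,T;U)}\le c|\eta| .
\]
If $a\ne0$, it suffices to solve a Volterra equation of the second kind on $(s,T)$. Otherwise, let $k(d+\cdot)\in\cO_{\delta,\omega}(\C)$. Then $f(s+d+\cdot)$ has norm at most $c|\eta|$ in $\cO_{\delta,\omega}(U)$, and S1 with $\varepsilon=d$ provides $u_1$.

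Under $u_1$ we have $\|w(s+2d)\|\le c(\|w_0\|+|\eta|)$, and the evolution is free on $[s+2d,T]$. Starting at $s+2d$, add the control from S4 that steers this state to rest in time $d$. By translation invariance, the constants do not depend on $s$.
\end{proof}

\noindent\emph{Proof of statement S5.}
{\bf 1.} The values of $k$ beyond $T$ play no further role, so we set them to zero. On $H\times L^2(0,\infty;U)$ consider the strongly continuous semigroup
\[
e^{t\mathcal A}(x,f)=\Big(e^{tA}x+\int_0^te^{(t-r)A}Bf(r)\,dr,\ f(t+\cdot)\Big)
\]
and the bounded operators
\[
\iota x=(x,0),\quad\kappa(r)\xi=(0,k(r+\cdot)\xi),\quad\cB=a\,\iota B+\kappa(0),\quad\cC(x,f)=Cx .
\]
Along a trajectory of \eqref{e:system-s}, the function $\Xi(t)=\iota w(t)+\int_{[0,t]}\kappa(t-p)\theta(dp)$ is the mild solution of $\Xi'=\mathcal A\Xi+\cB u$.

We use the classical LQ theory with bounded coefficients \cite[Part~IV, Chapter~1]{BDDM}. The minimum of $J_s(u)+n\|w(T)\|^2$ is $(\cP^n(s)\Xi(s),\Xi(s))$. Here $\cP^n\ge0$ is the strongly continuous mild solution of the differential Riccati equation with $\cP^n(T)=n\,\iota\iota^*$. For any mild solutions of $\Xi_i'=\mathcal A\Xi_i+\varphi_i$ with $\varphi_i\in L^2$, that equation gives, in integrated form,
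\begin{equation}\label{e:classical}
\begin{split}
\frac d{dt}(\cP^n\Xi_1,\Xi_2)={}&(\cB^*\cP^n\Xi_1,\cB^*\cP^n\Xi_2)-(\cC\Xi_1,\cC\Xi_2)\\
&+(\cP^n\varphi_1,\Xi_2)+(\cP^n\Xi_1,\varphi_2).
\end{split}
\end{equation}
Define
\begin{gather*}
P_0^n(t)=\iota^*\cP^n(t)\iota,\qquad P_1^n(t,p)=\iota^*\cP^n(t)\kappa(t-p),\\
P^n_2(t,p,q)=\kappa(t-q)^*\cP^n(t)\kappa(t-p).
\end{gather*}
The associated gains are $G_0^n(t)=\cB^*\cP^n(t)\iota$ and $G_1^n(t,p)=\cB^*\cP^n(t)\kappa(t-p)$. The associated form $V^n_s$ is the penalized optimal cost.

For $x\in\cD(A)$, the constant function $\iota x$ is a mild solution with forcing $-\iota Ax$. For $t\ge p$, the function $\kappa(t-p)\xi$ is a mild solution with forcing $-k(t-p)\iota B\xi$. Inserting the three possible pairings in \eqref{e:classical} shows that $(P_0^n,P_1^n,P_2^n)$ solves \eqref{e:DRE}.

\smallskip\noindent
{\bf 2.} Fix $p,q\le t\le T_1<T$. The nonnegative forms $V_t^n(x,\xi\delta_p+\zeta\delta_q)$ on $H\times U\times U$ increase with $n$. By Lemma~\ref{l:feasible}, they are bounded uniformly in $n,t,p,q$. The corresponding operator matrices therefore converge strongly.

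Hence the operators $P_i^n$, their adjoints and the gains converge strongly at every point, and boundedly for $t\le T_1$. By dominated convergence, the limit $(P_0,P_1,P_2)$ solves \eqref{e:DRE}, and $V^n_t\uparrow V_t$ on $Y_t$.

\smallskip\noindent
{\bf 3.} Consider any trajectory. If $w(T)=0$, then $V_t^n(X(t))\le J_t(u)$ for all $n$, so $V_t(X(t))\to0$ as $t\uparrow T$. In any case, for all $n$,
\[
\liminf_{t\uparrow T}V_t(X(t))\ge\lim_{t\uparrow T}V^n_t(X(t))=n\|w(T)\|^2 .
\]
This proves \eqref{e:final}.\qed

\section{Proof of statement S6: uniqueness and optimal synthesis}\label{s:unique}

Let $(P_0,P_1,P_2)$ be any solution of \eqref{e:DRE} that satisfies \eqref{e:final}.

\smallskip\noindent
{\bf 1.} Along a trajectory of \eqref{e:system-s}, with integrals over $[0,t]$, put
\begin{gather*}
f(t)=\int k(t-p)\theta(dp),\qquad\pi(t)=\int P_1(t,p)\theta(dp),\\
\beta(t)=\int G_1(t,p)\theta(dp),\qquad\sigma(t)=\iint\big(P_2(t,p,q)\theta(dp),\theta(dq)\big).
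\end{gather*}
Then $V_t(X(t))=(P_0w,w)+2\re(\pi,w)+\sigma$. We integrate the second and third equations of \eqref{e:DRE} against $\theta$. By Fubini's theorem and the product rule, the three terms are locally absolutely continuous on $[s,T)$, with
\begin{align*}
(P_0w,w)'&=\|G_0w\|^2-\|Cw\|^2+2\re\big(B(au+f),P_0w\big),\\
(\pi,w)'&=(P_1(t,t)u,w)-(Bf,P_0w)+(\beta,G_0w)+\big(\pi,B(au+f)\big),\\
\sigma'&=2\re\Big(\int P_2(t,p,t)\theta(dp),u\Big)-2\re(\pi,Bf)+\|\beta\|^2 .
\end{align*}
To justify the first two formulas, replace $w$ by $m^2(m-A)^{-2}w$, which is absolutely continuous with values in $\cD(A)$. The terms that contain $A$ cancel, and one lets $m\to\infty$ in the integrated identities.

In the derivative of $V_t(X(t))$ the terms with $f$ cancel. For $s\le t<T$ we obtain
\begin{equation}\label{e:identity}
V_t(X(t))+\int_s^t\big(\|Cw\|^2+\|u\|^2\big)\,dr=V_s(X_0)+\int_s^t\|u+G_0w+\beta\|^2\,dr .
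\end{equation}
If $w(T)=0$, the final condition gives
\begin{equation}\label{e:square}
J_s(u)=V_s(X_0)+\int_s^T\|u+G_0w+\beta\|^2\,dr .
\end{equation}

\smallskip\noindent
{\bf 2.} Insert the mild solution of \eqref{e:system-s} in \eqref{e:feedback}. On each $[s,T_1]$ with $T_1<T$, the result is a linear Volterra equation of the second kind with a bounded kernel. So \eqref{e:feedback} has a unique solution $\hat u\in L^2_{\rm loc}([s,T);U)$.

For this control the right-hand side of \eqref{e:identity} equals $V_s(X_0)$. Since $V_t\ge0$, it follows that $\hat u\in L^2(s,T;U)$ and that $V_t(X(t))$ stays bounded. By \eqref{e:final}, the corresponding state vanishes at $T$. Now \eqref{e:square} shows that $\hat u$ is the unique minimizer of Problem~\ref{p:LQ}, with cost $V_s(X_0)$.

\smallskip\noindent
{\bf 3.} Thus $V_s$ is the optimal cost, whichever solution we started from. Its values at the states $(x,\xi\delta_p+\zeta\delta_q)$ determine $P_0(s)$, $P_1(s,p)$ and $P_2(s,p,q)$ by polarization. This proves uniqueness.\qed

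\appendix
\section*{Appendix. Proof of Lemma~\ref{l:curve}: the curve and the weight}

Steps 1 and 2 prove a variant of the estimate behind the minimum principle of Beurling and Dahlberg \cite{Beu,Dah}. For the use of Hardy's inequality in such estimates, see \cite{AE}. For $r>0$ put
\[
\psi(r,y)=\int\frac{d\nu(z)}{r^2+|z-iy|^2},\qquad E_\alpha=\{(r,y):\ r\ge1,\ \psi(r,y)>\alpha\}.
\]

\smallskip\noindent
{\bf 1.} \emph{If $\nu$ has compact support and mass $\|\nu\|$, the area of $E_\alpha$ is at most $4\pi\|\nu\|/\alpha$.}

Let $\sigma$ be the image of $\nu$ under the map $z\mapsto(0,\im z)\in\R^3\times\R$. Its Newtonian potential $\Psi=|\cdot|^{-2}*\sigma$ in $\R^4$ satisfies $-\Delta\Psi=4\pi^2\sigma$ and $\Psi(\xi,y)\ge\psi(|\xi|,y)$.

Replace $\sigma$ by a mollification, and set $v=\min\{\Psi,\alpha\}$. Hardy's inequality in $\xi\in\R^3$ and an integration by parts give
\[
\int_{\R^4}\frac{v^2}{|\xi|^2}\le4\int_{\R^4}|\nabla v|^2=4\int_{\R^4}\nabla v\cdot\nabla\Psi=16\pi^2\int v\,d\sigma\le16\pi^2\alpha\|\nu\| .
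\]
By Fatou's lemma, the bound on the first integral persists for the original $\sigma$. That integral is at least $4\pi\alpha^2$ times the area of $E_\alpha$.

\smallskip\noindent
{\bf 2.} \emph{In general, $\iint_{E_\alpha}(r^2+y^2)^{-1}dr\,dy<\infty$ for every $\alpha>0$.}

Let $A_j=\{4^j\le r^2+y^2<4^{j+1}\}$, and let $\nu_j$ be the restriction of $\nu$ to $\{2^{j-1}\le|z|\le2^{j+2}\}$. On $A_j$, the triangle inequality shows that $\nu-\nu_j$ contributes to $\psi$ at most
\[
4\int\frac{d\nu(z)}{\max\{4^j,|z|^2\}} .
\]
This tends to zero as $j\to\infty$. By Step 1, for large $j$ the area of $E_\alpha\cap A_j$ is at most $8\pi\|\nu_j\|/\alpha$. Since $\sum_{j\ge0}4^{-j}\|\nu_j\|<\infty$, the claim follows.

\smallskip\noindent
{\bf 3.} For integers $L\ge1$ define
\[
\Omega_L(y)=\max\Big\{1,\ \sup_{(r',y')\in E_\gamma}\big(r'-|y-y'|/L\big)\Big\}.
\]
Let $1\le r<\Omega_L(y)$. Then $r+|y-y'|/L<r'$ for some $(r',y')\in E_\gamma$, and so
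\[
r^2+|z-iy|^2\le2L^2\big(r'^2+|z-iy'|^2\big)\qquad\text{for all }z .
\]
Hence $(r,y)\in E_{\gamma/(2L^2)}$. Since $\psi(r,y)\to0$ as $r\to\infty$, the function $\Omega_L$ is finite, and therefore $(1/L)$-Lipschitz. Below its graph we have $r^2+y^2\le c(1+y^2)$. Step 2 thus gives $\int\Omega_L(y)(1+y^2)^{-1}dy<\infty$.

Take $\Omega=\Omega_1$. For $r>\Omega(y)$ the point $(r,y)$ is not in $E_\gamma$, and letting $r\downarrow\Omega(y)$ proves \eqref{e:curve}.

Finally, choose constants $b_L$ with $\int(\gamma L\Omega_L-b_L)^+(1+y^2)^{-1}dy\le2^{-L}$, and set
\[
W(y)=\max\Big\{\gamma\sqrt{1+|y|},\ \sup_{L\ge1}\big(\gamma L\Omega_L(y)-b_L\big)\Big\}.
\]
Then $\int W(y)(1+y^2)^{-1}dy<\infty$. Being a supremum of $\gamma$-Lipschitz functions that is finite almost everywhere, $W$ is $\gamma$-Lipschitz. Since $\Omega_L\ge\Omega$, for every $L$ we have
\[
2W(y)\ge\gamma\sqrt{1+|y|}+\gamma L\Omega(y)-b_L .
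\]
This gives \eqref{e:weight}.\qed

\end{document}
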